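# Minimax tests for linear hypotheses of growing rank without sparsity

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We consider testing $C\beta=0$ in a linear model with $n$ observations and $p$ random covariates, where both the rank $r$ of $C$ and the number $m=p-r$ of nuisance coefficients may exceed $n$. The coefficient vector has bounded norm but need not be sparse, the data are centred and satisfy fourth-moment conditions, and the covariance matrix is unknown apart from bounds on its eigenvalues. For $m=\lfloor\tau n\rfloor$ with fixed $\tau\neq1$, and $r\leqslant n^2$, the smallest detectable distance from the null hypothesis is shown to have order $(r^{1/4}n^{-1/2})^\omega$. The upper and lower bounds agree up to constants, except for a factor $\log n$ when $n/\log^4n<r<n$. The exponent $\omega$ equals one if $\tau<1$, and is a ratio of elliptic integrals smaller than one if $\tau>1$. For arbitrary dimensions, alternatives approaching the null hypothesis can be detected uniformly if and only if $\log(n/r^{1/2})/\log(2+m/n)\to+\infty$.

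*Some key words*: General linear hypothesis; Harmonic measure; High dimension; Minimax separation; Ridge regression; U-statistic.

## 1. INTRODUCTION

A basic question in regression is whether a group of covariates matters after adjustment for the others. The $F$-test answers it when there are fewer covariates than observations. Once the adjustment variables alone outnumber the observations, the null model fits the data exactly and leaves no residuals to examine.

We work with independent and identically distributed observations from

$$y_i=x_i^{\mathrm T}\beta+\varepsilon_i\quad(i=1,\ldots,n),\tag{1}$$

where $x_i\in\mathbb R^p$ has unknown covariance matrix $\Sigma$. Liu et al. (2020) used ridge regression to estimate the error variance in (1) without assuming sparsity. They closed by asking for tests of

$$H_0:C\beta=0\quad\text{versus}\quad H_1:C\beta\neq0\tag{2}$$

that account for correlated covariates, where $C$ is a known $r\times p$ matrix of full row rank and $r$ may diverge.

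Zhong & Chen (2011) and Cui et al. (2018) constructed tests for the whole coefficient vector. Without nuisance coefficients, the detection boundary for dense alternatives has order $r^{1/4}n^{-1/2}$ (Ingster et al., 2010; Arias-Castro et al., 2011). Guo et al. (2021) tested large groups under sparsity of $\beta$. Zhu & Bradic (2018) and Bradic et al. (2022) treated a single contrast of a dense $\beta$, using knowledge of $\Sigma$ or sparsity in the dependence between covariates. The root-$n$ procedures of Chen et al. (2024) use a known $\Sigma$ when $p>n$.

With dense $\beta$ and unstructured $\Sigma$, the available results concern scalar quantities. Verzelen & Gassiat (2018) showed that the explained variance need not be consistently estimable when $p$ is polynomially larger than $n$. Kong & Valiant (2018) estimated it by combining a polynomial approximation of $\Sigma^{-1}$ with unbiased statistics of high order, a construction related to those of Robins et al. (2008) and Chang & Kuchibhotla (2026). The closest work is that of Lu (2026), who studied optimal estimation of one linear functional of $\beta$ in proportional dimension and showed that the root-$n$ rate fails. That problem corresponds to $r=1$. To our knowledge, the detection boundary for (2) with growing rank and more dense nuisance coefficients than observations has not been determined.

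This paper determines that boundary under the moment and eigenvalue conditions of § 2. The rank enters through $r^{1/4}n^{-1/2}$, and the nuisance covariates raise this whole quantity to an explicit power. The test follows the polynomial construction of Kong & Valiant (2018). Their error bound contains a factor $k^{O(k)}$ at order $k$, which is too large at the orders $k\asymp\log n$ needed here, and we replace it by an operator inequality. The lower bound uses a prior under which the data are exactly normal given the nuisance design, with covariances that are linear combinations of ridge hat matrices. All proofs are in the Supplementary Material, which follows § 4.

## 2. TESTING

Rotate the covariates so that $x_i=(v_i^{\mathrm T},z_i^{\mathrm T})^{\mathrm T}$, where $v_i\in\mathbb R^r$ holds the coordinates in the row space of $C$ and $z_i\in\mathbb R^m$, with $m=p-r$. Partition $\beta$ into $\beta_1$ and $\beta_2$ accordingly. Then $H_0$ states that $\beta_1=0$, and the Euclidean norm $\|\beta_1\|$ is the distance from $\beta$ to the null hypothesis.

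Let $w_i=(y_i,v_i^{\mathrm T},z_i^{\mathrm T})^{\mathrm T}$ and $\Gamma=E(w_iw_i^{\mathrm T})$, with blocks indexed by $y$, $v$ and $z$, and write $\Sigma_z=\Gamma_{zz}$. Fix constants $\kappa>1$, $L>\max(\kappa,3)$ and $\alpha\in(0,1/2)$. We use the following conditions.

*Assumption* 1. The coefficients satisfy $\|\beta\|\leqslant1$. The error is independent of $x_i$, with $E(\varepsilon_i)=0$ and $E(\varepsilon_i^4)\leqslant L$.

*Assumption* 2. The covariates have mean zero, and $\mathrm{var}(x_i^{\mathrm T}Bx_i)\leqslant L\,\mathrm{tr}(B\Sigma B\Sigma)$ for every symmetric matrix $B$.

*Assumption* 3. The eigenvalues of $\Sigma$ lie in $[1/L,L]$, and those of $\Sigma_z$ lie in $[1/\kappa,1]$.

*Remark* 1. Assumption 2 covers normal covariates and, for large enough $L$, the centred version of the component model in Assumption 3 of Liu et al. (2020). The upper bounds of one on $\|\beta\|$ and on the eigenvalues of $\Sigma_z$ fix the units of measurement. No sparsity is imposed on $\beta$, $\Sigma$ or $\Sigma^{-1}$.

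The minimax separation $\rho_n^*$ is the infimum of those $\rho$ for which some possibly randomized test of $\beta_1=0$ against $\|\beta_1\|\geqslant\rho$ has both error probabilities at most $\alpha$, over all distributions satisfying Assumptions 1–3. We write $a\lesssim b$ if $a\leqslant Kb$ for a constant $K$ that does not depend on $n$, $m$, $r$ or the distribution. Put

$$\delta_n=\min(1,\;r^{1/4}n^{-1/2}).$$

For $\tau>1$, define

$$s_\pm=(\tau^{1/2}\pm1)^2,\qquad\eta_0=\frac{\tau}{\kappa-1}-\frac1\kappa,$$

$$\omega=\omega(\tau,\kappa)=\frac{\mathcal I(0)}{\mathcal I(s_-)},\qquad\mathcal I(s)=\int_{-\eta_0}^s\frac{\mathrm dt}{\{(t+\eta_0)(s_--t)(s_+-t)\}^{1/2}}.\tag{3}$$

Thus $0<\omega<1$; for example, $\omega(2,2)\approx0.78$ and $\omega(2,10)\approx0.44$. For $\tau\leqslant1$, set $\omega=1$.

The test is based on the partial covariance

$$\theta=\Gamma_{vy}-\Gamma_{vz}\Sigma_z^{-1}\Gamma_{zy}=(\Gamma_{vv}-\Gamma_{vz}\Sigma_z^{-1}\Gamma_{zv})\beta_1.$$

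It vanishes under $H_0$ and satisfies $\|\theta\|\geqslant\|\beta_1\|/L$. We approximate the inverse by the following polynomial.

**LEMMA 1.** *Let $\tau>1$ and $0<\delta\leqslant1$. There is a real polynomial $f$ of degree $q\lesssim1+\log(1/\delta)$ such that*

$$\sup_{0\leqslant\zeta\leqslant1-1/\kappa}|f(\zeta)-(1-\zeta)^{-1}|\lesssim\delta^\omega,\qquad\sup_{\zeta\in\mathbb C:\,|\zeta|^2\leqslant\tau}|f(\zeta)|\lesssim\delta^{\omega-1}.$$

If $\tau>1$, take this polynomial with $\delta=\delta_n$. If $\tau<1$, take $f(\zeta)=1+\zeta+\cdots+\zeta^q$ with $q=\lceil\kappa\log(1/\delta_n)\rceil$, for which the first bound also holds. Let

$$\theta_f(\Gamma)=\Gamma_{vy}-\Gamma_{vz}f(I_m-\Gamma_{zz})\Gamma_{zy},\qquad F(\Gamma)=\theta_f(\Gamma)^{\mathrm T}\theta_f(\Gamma).$$

The polynomial $F$ has degree at most $N=2q+4$. Its polarization,

$$\check F(\Gamma_1,\ldots,\Gamma_N)=\frac1{N!}\sum_{\emptyset\neq\mathcal S\subseteq\{1,\ldots,N\}}(-1)^{N-|\mathcal S|}|\mathcal S|^NF\Bigl(|\mathcal S|^{-1}\sum_{j\in\mathcal S}\Gamma_j\Bigr),$$

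is the unique symmetric function that is affine in each argument and equals $F(\Gamma)$ when all arguments equal $\Gamma$. The test statistic is

$$T_n=\binom nN^{-1}\sum_{i_1<\cdots<i_N}\check F(w_{i_1}w_{i_1}^{\mathrm T},\ldots,w_{i_N}w_{i_N}^{\mathrm T}).\tag{4}$$

**THEOREM 1.** *Fix $\tau>0$ with $\tau\neq1$. There are constants $t$, $K$ and $n_0$, depending only on $(\tau,\kappa,L,\alpha)$, such that the following holds for all $n\geqslant n_0$, $m\leqslant\tau n$ and $r\geqslant1$. Under Assumptions 1–3, the test that rejects when $T_n>t\delta_n^{2\omega}$ has level $\alpha$, and has power at least $1-\alpha$ whenever $\|\beta_1\|\geqslant K\delta_n^\omega$. In particular, $\rho_n^*\leqslant K\delta_n^\omega$.*

*Remark* 2. The exponent depends only on the nuisance block. The bound tends to zero for every $r=o(n^2)$, so $p$ may be far larger than $n$. No estimate of the error variance is needed.

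*Remark* 3. A randomized version can be computed in polynomial time, using the colour-coding idea of Alon et al. (1995). Draw $N$ disjoint random blocks of $\lfloor n/N\rfloor$ observations and evaluate $\check F$ at their sample second-moment matrices, which takes fewer than $2^N$ evaluations of $F$. Average over $\lceil(2e)^N\rceil$ independent draws. The result has the same mean as $T_n$ and at most twice its variance, as shown in § S2, so Theorem 1 applies to it. The cost is polynomial because $N\lesssim\log n$.

## 3. OPTIMALITY

The rate in Theorem 1 cannot be improved, even for normal data, apart from a possible logarithmic factor in a narrow range of ranks.

**THEOREM 2.** *There is a constant $c>0$ such that $\rho_n^*\geqslant c\delta_n$ for all $m$, all $r$ and all large $n$. Moreover, fix $\tau>1$ and let $m\geqslant\lfloor\tau n\rfloor$. Then, for some $c=c(\tau,\kappa,L,\alpha)>0$ and all large $n$,*

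$$\rho_n^*\geqslant\begin{cases}c\,\delta_n^\omega,&r\leqslant n/\log^4n\ \text{ or }\ r\geqslant n,\\ c\,\delta_n^\omega/\log n,&n/\log^4n<r<n.\end{cases}$$

*These bounds remain valid if only the normal distributions satisfying Assumptions 1–3 are allowed.*

The same methods settle when vanishing alternatives can be detected, with no relation imposed between the dimensions.

**THEOREM 3.** *For arbitrary sequences $m=m_n\geqslant0$ and $r=r_n\geqslant1$, the minimax separation under Assumptions 1–3 tends to zero if and only if*

$$\frac{\log(n/r^{1/2})}{\log(2+m/n)}\to+\infty.\tag{5}$$

*Remark* 4. The function $\omega$ is continuous in $\tau$. Hence, if $m/n\to\tau\in[0,\infty)$ and $r=o(n^2)$, Theorems 1 and 2 give $\rho_n^*=\delta_n^{\omega+o(1)}$, including at $\tau=1$. For $\tau>1$, the loss relative to the problem without nuisance coefficients is a power of $n/r^{1/2}$, however close the fixed bound $\kappa$ is to one.

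*Remark* 5. The exponent has an interpretation through ridge regression. Let $Z=(z_1,\ldots,z_n)^{\mathrm T}$ and $S=ZZ^{\mathrm T}/n$. The matrix $S(S+\eta I_n)^{-1}$ is the ridge hat matrix of Liu et al. (2020), formed from the nuisance covariates. Under our prior, the conditional covariance between the response vector and a tested covariate is proportional to $\phi(S)$, where

$$\phi(s)=\mu_0+\sum_{l=1}^J\mu_l\frac{s}{s+\eta_l},\tag{6}$$

while $\|\beta_1\|$ is proportional to $|\phi(0)|$. Assumption 3 permits penalties $\eta_l>\eta_0$, and the data reveal $\phi$ only near the Marchenko–Pastur interval $[s_-,s_+]$. The number $\omega$ is the harmonic measure of this interval, seen from zero, in the plane cut along $(-\infty,-\eta_0]$. The role of harmonic measure in such extrapolation is classical; see Trefethen (2020).

## 4. DISCUSSION

Under Assumptions 1–3, the hypothesis (2) can be tested with correlated covariates, dense coefficients and growing rank, and condition (5) describes exactly when small departures are detectable. In proportional dimension, the change of rate occurs when $p-r$, rather than $p$, passes $n$.

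Several questions remain. We have not closed the logarithmic gap for $n/\log^4n<r<n$, and at $\tau=1$ we have found only the exponent. The test uses the constants in the assumptions, and its critical value comes from Chebyshev's inequality and is conservative. We have not studied its finite-sample performance. A null limit law with an estimable variance would be valuable for applications.

## SUPPLEMENTARY MATERIAL

For matrices, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_{\mathrm F}$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. Throughout, $n$ is sufficiently large.

### S1. Two approximation lemmas

Let $\Omega=\mathbb C\setminus\{(-\infty,-\eta_0]\cup[s_-,s_+]\}$. The Schwarz–Christoffel integral $\mathcal I$ in (3) maps the upper half-plane onto a rectangle with base $[0,\mathcal I(s_-)]$ and some height $h$. The two cuts correspond to the vertical sides. Therefore $\Phi=\exp(-\pi\mathcal I/h)$ is real on $\Omega\cap\mathbb R$, and it extends holomorphically to $\Omega$ with $\Phi(\bar s)=\overline{\Phi(s)}$. With $\ell=\pi\mathcal I(s_-)/h$,

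$$e^{-\ell}<|\Phi|<1,\qquad\Phi(0)=e^{-\ell\omega}.$$

The boundary values of $\Phi$ have modulus one on $(-\infty,-\eta_0]$ and modulus $e^{-\ell}$ on $[s_-,s_+]$. Given $\delta\in(0,1]$, put $k=\lceil\ell^{-1}\log(1/\delta)\rceil$, so that $e^{-\ell}\delta\leqslant e^{-k\ell}\leqslant\delta$.

*Proof of Lemma* 1. Let $b=1-1/\kappa$. The map $s(\zeta)=1+\tau-\zeta-\tau/\zeta$ sends $\{|\zeta|<\tau^{1/2}\}\setminus[0,b]$ conformally onto $\Omega$. It sends the slit to the half-line, the circle to $[s_-,s_+]$, and $1$ to $0$. Set

$$\chi(\zeta)=\Phi\{s(\zeta)\}^k+\Phi\{s(\zeta)\}^{-k}.$$

On the two sides of the slit, the boundary values of $\Phi\circ s$ are conjugate and have modulus one, so those of $\chi$ agree. Being bounded, $\chi$ extends holomorphically to the disc. It satisfies $|\chi|\leqslant2$ on $[0,b]$, $|\chi|\leqslant2e^{k\ell}$ on the disc, and $\chi(1)\geqslant e^{k\ell\omega}$. Hence

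$$f_\infty(\zeta)=\frac{1-\chi(\zeta)/\chi(1)}{1-\zeta}$$

satisfies both required bounds, the second by the maximum principle.

Since $\Phi\circ s$ has constant modulus on the circle, it extends by reflection, without zeros, up to a fixed radius $R>\tau^{1/2}$. Thus $|f_\infty|\leqslant K^{k+1}$ on $|\zeta|=R$. By Cauchy's estimates, a Taylor polynomial of degree $q\lesssim k+1$ is within $\delta$ of $f_\infty$ on $|\zeta|\leqslant\tau^{1/2}$. Its coefficients are real. ∎

**LEMMA 2.** *Let $\eta_0>0$ and $0<s_-<s_+$ be arbitrary, define $\omega$ by (3), and let $0<\delta\leqslant1$. There is a function $\phi$ of the form (6), with $J\lesssim1+\log(1/\delta)$ and all $\eta_l\geqslant\eta_0$, such that*

$$\delta^\omega\lesssim\mu_0\leqslant2,\qquad\sum_{l=1}^J|\mu_l|/\eta_l\lesssim1,\qquad\sup_{[s_-,s_+]}|\phi|\leqslant3\delta.$$

*The constants are locally uniform in $(\eta_0,s_-,s_+)$.*

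*Proof.* By the same argument as above, $\phi_\infty=\Phi^k+e^{-2k\ell}\Phi^{-k}$ extends holomorphically across $[s_-,s_+]$. Its modulus is at most $2$ everywhere and at most $2\delta$ on $[s_-,s_+]$. Also $\mu_0=\phi_\infty(0)\geqslant e^{-k\ell\omega}$. Cauchy's formula for $\{\phi_\infty(s)-\mu_0\}/s$ in the plane cut along $(-\infty,-\eta_0]$ gives

$$\phi_\infty(s)=\mu_0+\int_{\eta_0}^\infty\frac{s}{1+s/t}\,\nu(\mathrm dt),\qquad\nu(\mathrm dt)=\frac{\operatorname{Im}\phi_\infty(-t+\mathrm i0)}{\pi t^2}\,\mathrm dt.$$

The total variation of $\nu$ is at most $2/(\pi\eta_0)$.

Replace the positive and negative parts of $\nu$ by their $j$-point Gaussian quadrature rules in the variable $x=1/t\in(0,1/\eta_0)$. This preserves their masses and their moments up to order $2j-1$. The Taylor series of $s/(1+sx)$ about $x=1/\eta_0$ converges geometrically, with ratio at most $s_+/(s_++\eta_0)$, for $0\leqslant s\leqslant s_+$ and $0\leqslant x\leqslant1/\eta_0$. Some $j\lesssim1+\log(1/\delta)$ therefore makes the quadrature error at most $\delta$. A node $t=\eta_l$ with signed weight $\nu_l$ contributes to (6) with $\mu_l=\eta_l\nu_l$. ∎

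### S2. A complex normal representation of the variance

Call $H=\sum_ag_aB_a$ a *noise* if the sum is finite, the $B_a$ are real matrices, and the $g_a$ are independent standard circular complex normal variables. Say that it has *size* $\nu$ if $\|\sum_ac_aB_a\|_{\mathrm F}^2\leqslant\nu\sum_a|c_a|^2$ for all scalars $c_a$. By duality, this is equivalent to $\sum_a\langle B,B_a\rangle^2\leqslant\nu\|B\|_{\mathrm F}^2$ for all real $B$.

Let $\xi_i=w_iw_i^{\mathrm T}-\Gamma$. The vector $w_i$ is the image of $(\varepsilon_i,x_i^{\mathrm T})^{\mathrm T}$ under a linear map of bounded norm. Assumptions 1–3 therefore give $\|\Gamma\|\lesssim1$ and $\mathrm{var}\langle B,\xi_1\rangle\lesssim\|B\|_{\mathrm F}^2$. Put $n_1=n+n^{2/3}$. The spectral decomposition of the covariance of $\xi_1$ provides a symmetric noise $G=\sum_ag_aB_a$ with

$$\sum_a\langle B,B_a\rangle^2=n_1^{-1}\mathrm{var}\langle B,\xi_1\rangle.$$

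Its size is $O(1/n)$. For a random vector $h$, write $\|h\|_2=(E\|h\|^2)^{1/2}$.

**LEMMA 3.** *If $N\lesssim\log n$, then $E(T_n)=F(\Gamma)$ and $\mathrm{var}(T_n)\leqslant2\|F(\Gamma+G)-F(\Gamma)\|_2^2$.*

*Proof.* Write $F(\Gamma+\xi)=F(\Gamma)+\sum_{j=1}^NF_j(\xi,\ldots,\xi)$, with $F_j$ symmetric and multilinear. By uniqueness of the polarization,

$$T_n=F(\Gamma)+\sum_{j=1}^N\binom nj^{-1}\sum_{i_1<\cdots<i_j}F_j(\xi_{i_1},\ldots,\xi_{i_j}).$$

The summands are centred and mutually orthogonal. Hence $\mathrm{var}(T_n)=\sum_j\binom nj^{-1}V_j$, where $V_j=E\{F_j(\xi_1,\ldots,\xi_j)^2\}$.

Distinct monomials in the $g_a$ are orthogonal, and $E|g_a|^{2j}=j!$. As $V_j$ depends on the law of $\xi_1$ only through its covariance,

$$\|F(\Gamma+G)-F(\Gamma)\|_2^2=\sum_jj!\,n_1^{-j}V_j.$$

Finally, $\binom nj^{-1}\leqslant j!(n-N)^{-j}\leqslant2j!\,n_1^{-j}$ for $j\leqslant N$. ∎

One draw in Remark 3 has conditional mean $T_n$ given the data. The same expansion shows that its variance is $\sum_j\binom Nj^{-1}\lfloor n/N\rfloor^{-j}V_j\leqslant(2e)^N\mathrm{var}(T_n)$, which proves the claim made there.

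From now on, polynomials in the $g_a$ do not involve their conjugates.

**LEMMA 4.** *If $H=\sum_ag_aB_a$ has size $\nu$ and $h$ is a vector of polynomials, then*

$$\|Hh\|_2^2\leqslant\sum_a\|B_ah\|_2^2+\nu\sum_a\|\partial_ah\|_2^2.$$

*Here $h$ may depend on further independent standard circular variables, and the sums run only over those appearing in $H$.*

*Proof.* The adjoint of multiplication by $g_a$ is $\partial_a$ (Bargmann, 1961), as can be checked on monomials. Consequently

$$\|Hh\|_2^2=\sum_a\|B_ah\|_2^2+\sum_{a,b}E\{(B_a\partial_bh)^*B_b\partial_ah\}.$$

Let $H^{(k)}=\sum_a(\partial_ah_k)B_a$. Since the $B_a$ are real, the last sum equals $E\sum_{i,j,k}H^{(k)}_{ij}\overline{H^{(j)}_{ik}}$. By the Cauchy–Schwarz inequality, it is at most $E\sum_k\|H^{(k)}\|_{\mathrm F}^2\leqslant\nu\sum_a\|\partial_ah\|_2^2$. ∎

A matrix $P$ of polynomials acts on vectors of polynomials of degree at most $N$, by multiplication followed by deletion of all terms of higher degree. Let $\|P\|_N$ be the norm of this operator with respect to $\|\cdot\|_2$. The deletion is an orthogonal projection, and products of matrices correspond to products of operators.

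For $h$ of degree at most $N$, we have $\sum_a\|\partial_ah\|_2^2\leqslant N\|h\|_2^2$. If $H$ has $d$ rows, then also $\sum_a\|B_ah\|_2^2\leqslant\nu d\|h\|_2^2$. Thus, for every real deterministic matrix $Q$,

$$\|H\|_N^2\leqslant\nu(d+N),\qquad\|QH\|_N^2\leqslant\nu(1+N)\|Q\|_{\mathrm F}^2,\tag{S1}$$

where the second inequality follows by applying the first to each row of $QH$.

For a polynomial $\psi(\zeta)=\sum_kc_k\zeta^k$, put $\psi_l(\zeta)=\sum_{k>l}c_k\zeta^{k-l-1}$. Telescoping gives

$$\psi(X)-\psi(Y)=\sum_{l\geqslant0}\psi_l(Y)(X-Y)X^l=\sum_{l\geqslant0}Y^l(X-Y)\psi_l(X).\tag{S2}$$

Let $\|\psi\|_\infty$ be the supremum of $|\psi|$ on $|\zeta|\leqslant\tau^{1/2}$. Cauchy's estimates give

$$\|\psi_l\|_\infty\leqslant(l+2)\tau^{-(l+1)/2}\|\psi\|_\infty.\tag{S3}$$

### S3. Proof of Theorem 1

*Step* 1: *the nuisance block.* Let $\tilde z=\Sigma_z^{-1/2}z_1$ and $\tilde G=\Sigma_z^{-1/2}G_{zz}\Sigma_z^{-1/2}$. For a unit vector $a$, Assumption 2 gives

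$$E\{\|\tilde z\|^2(a^{\mathrm T}\tilde z)^2\}=m+\mathrm{cov}\{\|\tilde z\|^2,(a^{\mathrm T}\tilde z)^2\}\leqslant m+Lm^{1/2}.$$

Hence $\|E\{(\tilde z\tilde z^{\mathrm T}-I)^2\}\|\leqslant m+Lm^{1/2}$. The noise $\tilde G$ has size $L/n_1$, so Lemma 4 yields

$$\|\tilde G\|_N^2\leqslant(m+Lm^{1/2}+LN)/n_1\leqslant\tau.$$

Put $A_0=I-\Sigma_z$, so that $0\preceq A_0\preceq(1-1/\kappa)I$, and put $A=A_0-G_{zz}$. For vectors $h$ and $h'$ of degree at most $N$,

$$|E(h'^*Ah)|\leqslant\|A_0^{1/2}h'\|_2\|A_0^{1/2}h\|_2+\tau^{1/2}\|\Sigma_z^{1/2}h'\|_2\|\Sigma_z^{1/2}h\|_2.$$

By the Cauchy–Schwarz inequality,

$$\|A\|_N\leqslant\|I+(\tau^{1/2}-1)\Sigma_z\|.\tag{S4}$$

In Steps 2–4, suppose that $\tau>1$. Then $\|A\|_N\leqslant\tau^{1/2}$. The inequality of von Neumann (1951) states that a polynomial of a Hilbert space contraction has norm at most its supremum on the unit disc. Therefore

$$\|\psi(A)\|_N\leqslant\|\psi\|_\infty.\tag{S5}$$

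*Step* 2: *multiplication by one row.* Let $G'$ be a symmetric noise of size $O(1/n)$, let $a\in\mathbb R^{p+1}$, and write $G'_{\cdot z}$ for the columns of $G'$ indexed by $z$. The row $a^{\mathrm T}G'_{\cdot z}$ has $m$ entries. After a real orthogonal change of the normal variables, it involves at most $m$ of them.

Multiply these variables by $2^{1/2}$, and call the resulting noise $G''$ an *enlargement* of $G'$. In law, $G''$ is the sum of $G'$ and an independent symmetric noise of size $O(1/n)$ with at most $m$ variables.

Apply Lemma 4 to the row. A monomial of $h$ with degree $j$ in the selected variables receives weight at most a constant times $n^{-1}\|a\|^2(1+j)$, and $1+j\leqslant2^j$. So, for every vector polynomial $h$,

$$\|a^{\mathrm T}G'_{\cdot z}h(G')\|_2\lesssim n^{-1/2}\|a\|\,\|h(G'')\|_2.\tag{S6}$$

Let $\mathcal G_j$ be the set of noises obtained from $G$ by at most $j$ enlargements, and put $\|h\|_{(j)}=\sup_{G'\in\mathcal G_j}\|h(G')\|_2$.

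*Step* 3: *stability under enlargement.* Let $G'\in\mathcal G_2$. Represent it as $G'=G+H$, where $H$ is independent of $G$, has size $O(1/n)$ and involves at most $2m$ variables. Put $A'=A_0-G'_{zz}$. We claim that

$$\|\psi(A')\|_N\lesssim\|\psi\|_\infty\qquad(\deg\psi\leqslant N).\tag{S7}$$

Let $\Lambda$ be the smallest valid constant in (S7), which is finite because the spaces are finite-dimensional. Write $H_{zz}=\sum_ag_aB_a$ and $Q=(\sum_aB_a^2)^{1/2}$. Then $\|Q\|_{\mathrm F}^2\lesssim m/n\lesssim1$. With $\gamma_n=(N/n)^{1/2}$, Lemma 4 and (S1) give

$$\|H_{zz}h\|_2\leqslant\|Qh\|_2+K\gamma_n\|h\|_2,\qquad\|QA_0^iG'_{zz}\|_N\lesssim\gamma_n.$$

Also $\|A'^j\|_N\leqslant\Lambda\tau^{j/2}$ for $j\leqslant N$, and

$$QA'^l=QA_0^l-\sum_{i<l}QA_0^iG'_{zz}A'^{\,l-1-i}.$$

It follows that $\|H_{zz}A'^l\|_N\lesssim1+\gamma_n\Lambda\tau^{l/2}$ for $l\leqslant N$. The first identity in (S2), with (S3) and (S5), now shows that

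$$\Lambda\leqslant1+K\sum_{l<N}(l+2)\tau^{-(l+1)/2}(1+\gamma_n\Lambda\tau^{l/2})\leqslant K'+K'N^2\gamma_n\Lambda.$$

Since $N^2\gamma_n\to0$, this proves (S7).

*Step* 4: *the variance.* Let $o$ index the combined block $(y,v)$, and define the symmetric matrices

$$\Theta(\Gamma)=\Gamma_{oo}-\Gamma_{oz}f(I-\Gamma_{zz})\Gamma_{zo},\qquad\Delta(G')=\Theta(\Gamma+G')-\Theta(\Gamma).$$

With $\Gamma'=\Gamma+G'$, the second identity in (S2) gives

$$\Delta(G')=\{G'_{oo}-\Gamma_{oz}f(A_0)G'_{zo}\}-G'_{oz}f(A')\Gamma'_{zo}+\sum_{l\geqslant0}\Gamma_{oz}A_0^lG'_{zz}f_l(A')\Gamma'_{zo}.\tag{S8}$$

Put $M=\delta_n^{\omega-1}$, so that $\|f\|_\infty\lesssim M$ and $N\lesssim M^2$. Multiply (S8) on the left by a real unit row $a^{\mathrm T}$ and on the right by a vector polynomial $h(G')$ of degree at most $q+2$. No product has degree above $N$, so no term is deleted.

Since $\|f(A_0)\|\lesssim1$, (S1) bounds the contribution of the braces by $K(N/n)^{1/2}\|h(G')\|_2$. To each remaining term apply (S6), then (S7), and then the bound $\|\Gamma'_{zo}\|_N\lesssim1$, which holds throughout $\mathcal G_2$ by (S1) whatever the value of $r$. By (S3), $\sum_l\|f_l\|_\infty\lesssim M$. We obtain

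$$\|a^{\mathrm T}\Delta h\|_{(j)}\lesssim Mn^{-1/2}\|h\|_{(j+1)}\qquad(j=0,1).\tag{S9}$$

Take $j=1$, let $h$ be the coordinate vector of $y$, and let $a$ range over the $r$ coordinate vectors of $v$. This gives $\|\Delta_{vy}\|_{(1)}\lesssim M(r/n)^{1/2}$. Next,

$$F(\Gamma+G)-F(\Gamma)=\Delta_{yv}(2\theta_f+\Delta_{vy}).$$

Apply (S9) with $j=0$, with $a$ the coordinate vector of $y$, and with $h$ having $y$-entry zero and $v$-block $2\theta_f+\Delta_{vy}$. By Lemma 3,

$$\mathrm{var}(T_n)^{1/2}\lesssim Mn^{-1/2}\|\theta_f\|+M^2r^{1/2}/n.\tag{S10}$$

*Step* 5: *the case $\tau<1$.* Fix $\gamma>1$ with $\gamma^4\tau<1$, and now define enlargement as multiplication of the whole noise by $\gamma$. Since $1+j\lesssim\gamma^{2j}$, (S6) holds for any set of columns, so it also applies to the braces in (S8). For $G'\in\mathcal G_2$, the argument for (S4) gives $\|A'\|_N\leqslant1-(1-\gamma^2\tau^{1/2})/\kappa<1$. Hence $f(A')$ and all $f_l(A')$ have bounded norms, while $\sum_l\|A_0^l\|\leqslant\kappa$. Thus (S9) and (S10) hold with $M=1=\delta_n^{\omega-1}$.

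*Step* 6: *the error probabilities.* Put $\rho=\delta_n^\omega$. The choice of $f$ gives $\|\theta_f-\theta\|\lesssim\rho$. If $r\leqslant n^2$, then (S10) gives

$$E(T_n)=\|\theta_f\|^2,\qquad\mathrm{var}(T_n)^{1/2}\lesssim\rho\|\theta_f\|+\rho^2.$$

Under $H_0$ both quantities are $O(\rho^2)$, so Chebyshev's inequality gives level $\alpha$ for a large constant $t$. If $\|\beta_1\|\geqslant K\rho$, then $\|\theta_f\|\geqslant(K/L-K')\rho$. For large $K$, the mean exceeds $2t\rho^2$ and the standard deviation is an arbitrarily small fraction of the mean. Chebyshev's inequality then gives the power.

This calculation uses $r\leqslant n^2$. For $r>n^2$, the rejection rule in Theorem 1 must be replaced by the test that never rejects. In that case $\delta_n=1$ and the alternative $\|\beta_1\|\geqslant K>1$ is empty, so the stated bounds hold trivially. ∎

### S4. A prior generating ridge hat matrices

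Fix a function $\phi$ of the form (6) with all $\eta_l>0$. Let $d=r+1$ if $r<n$, and $d=1$ if $r\geqslant n$. Let $U=(U_1,\ldots,U_J)$ consist of $J$ blocks of size $m\times d$, so that it has $D=Jd$ columns. Give $U$ and the $n\times m$ matrix $Z$ the joint density proportional to

$$\exp\Bigl(-\frac12\|Z\|_{\mathrm F}^2-\frac12\|ZU\|_{\mathrm F}^2-\frac n2\sum_{l=1}^J\eta_l\|U_l\|_{\mathrm F}^2\Bigr).\tag{S11}$$

Both conditional laws are normal. Given $U$, the rows of $Z$ are independent $N(0,\Sigma_z)$ with $\Sigma_z=(I+UU^{\mathrm T})^{-1}$. Given $Z$, the columns of $U$ are independent, and those of $U_l$ are $N\{0,(n\eta_lI+Z^{\mathrm T}Z)^{-1}\}$. In particular, each column of $ZU_l$ has conditional covariance $S(S+\eta_lI)^{-1}$, where $S=ZZ^{\mathrm T}/n$.

Write $Z=Z_0\Sigma_z^{1/2}$, where $Z_0$ is a standard normal matrix independent of $U$. If $\Pi$ projects onto the orthogonal complement of the columns of $U$, then

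$$Z_0\Pi Z_0^{\mathrm T}\preceq ZZ^{\mathrm T}\preceq Z_0Z_0^{\mathrm T}.$$

For $k\geqslant n$, the singular values of an $n\times k$ standard normal matrix are within $n^{1/2}+x$ of $k^{1/2}$ with probability at least $1-2e^{-x^2/2}$ (Davidson & Szarek, 2001). So, with probability tending to one, $\|S\|\lesssim1+m/n$ and, if $m-D\geqslant n$, the singular values of $Z$ lie in

$$\bigl[(m-D)^{1/2}-n^{1/2}-\log n,\ \ m^{1/2}+n^{1/2}+\log n\bigr].\tag{S12}$$

We also use the following bound. If $W$ has $k$ independent centred normal columns, each with covariance at most $\Xi$, then

$$\mathrm{pr}\bigl\{\|W\|>(\mathrm{tr}\,\Xi)^{1/2}+\|\Xi\|^{1/2}(k^{1/2}+x)\bigr\}\leqslant e^{-x^2/2}.\tag{S13}$$

Indeed, by Jensen's inequality $E\|W\|$ is largest when all the covariances equal $\Xi$. It is then at most $(\mathrm{tr}\,\Xi)^{1/2}+(k\|\Xi\|)^{1/2}$ (Gordon, 1985), and normal concentration gives (S13).

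**LEMMA 5.** *Suppose that $|\mu_0|+(1+m/n)\sum_{l=1}^J|\mu_l|/\eta_l\lesssim1$. Suppose also that, with probability tending to one under (S11),*

$$\|U\|^2\leqslant\kappa-1,\qquad\|\phi(S)\|\lesssim\delta_n.$$

*Then $\rho_n^*\gtrsim|\mu_0|$, even when only normal distributions are allowed.*

*Proof.* Draw $U$ from its marginal law in (S11), and independently draw $u$ uniformly from $\{\pm r^{-1/2}\}^r$. For a small constant $\lambda>0$, put

$$P=\lambda\sum_{l=1}^J|\mu_l|^{1/2}U_l,\qquad P'=\lambda\sum_{l=1}^J\mathrm{sgn}(\mu_l)|\mu_l|^{1/2}U_l.$$

Define an $r\times d$ matrix $B$ and a unit vector $b\in\mathbb R^d$ as follows.

| | Null prior | Alternative prior |
|---|---|---|
| $r<n$ | $B=(I_r,0)$, $\ b=(0,\ldots,0,1)^{\mathrm T}$ | $B=(I_r,0)$, $\ b=(u^{\mathrm T},0)^{\mathrm T}$ |
| $r\geqslant n$ | $B=0$, $\ b=1$ | $B=u$, $\ b=1$ |

Thus $Bb=0$ under the null prior and $Bb=u$ under the alternative prior. Generate each observation by

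$$z\sim N(0,\Sigma_z),\qquad y=b^{\mathrm T}P'^{\mathrm T}z+e_0,\qquad v=BP^{\mathrm T}z+e.$$

Here $(e_0,e)$ is centred normal and independent of $z$, with $\mathrm{var}(e_0)=1$, $\mathrm{var}(e)=I_r$ and $\mathrm{cov}(e,e_0)=\lambda^2\mu_0Bb$. When $r<n$, every direction of $v$ depends on $z$ in the same way, which serves to conceal $u$.

This is model (1), with

$$\beta_1=\lambda^2\mu_0Bb,\qquad\beta_2=P'b-PB^{\mathrm T}\beta_1,\qquad\varepsilon=e_0-\beta_1^{\mathrm T}e.$$

Given $Z$, each of $P$ and $P'$ has $d\leqslant n$ independent columns with covariance at most $K\lambda^2(n+m)^{-1}I$. By (S13), $\|P\|+\|P'\|\lesssim\lambda$ with probability tending to one. On this event, $\|\beta\|\lesssim\lambda$ and $\Sigma$ is within $K\lambda$ of $\mathrm{diag}(I_r,\Sigma_z)$. Since $L>\max(\kappa,3)$, Assumptions 1–3 hold for small $\lambda$ with prior probability tending to one. Moreover $\beta_1=0$ under the null prior, and $\|\beta_1\|=\lambda^2|\mu_0|$ under the alternative prior.

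The law of $Z$ is the same in the two mixtures. Condition on $Z$ and $u$, and rotate the $n$ observations of $(y,v)$ into an eigenbasis of $S$, with eigenvalues $s_i$. They become independent centred normal vectors with covariance matrices

$$\begin{pmatrix}1+c_i&\lambda^2\phi(s_i)(Bb)^{\mathrm T}\\ \lambda^2\phi(s_i)Bb&I_r+c_iBB^{\mathrm T}\end{pmatrix},\qquad c_i=\lambda^2\sum_{l=1}^J\frac{|\mu_l|s_i}{s_i+\eta_l}.$$

On an event determined by $Z$, whose probability tends to one, $c_i\lesssim\lambda^2$ and $|\phi(s_i)|\lesssim\delta_n$ for all $i$. After standardization by the null covariance, the alternative covariance is $I+E_i(u)$, where

$$E_i(u)=\begin{pmatrix}0&a_iu^{\mathrm T}\\a_iu&b_iuu^{\mathrm T}\end{pmatrix}.$$

Here $|a_i|\lesssim\lambda^2\delta_n$, while $b_i=0$ if $r<n$ and $b_i=c_i$ if $r\geqslant n$. In both cases,

$$\sum_ia_i^2\lesssim\lambda^4r^{1/2},\qquad\sum_ib_i^2\lesssim\lambda^4r.$$

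We now average over the direction, as in Ingster et al. (2010). Let $u'$ be an independent copy of $u$, and let $t=u^{\mathrm T}u'$. Normal integration shows that the chi-squared divergence between the conditional mixtures satisfies

$$1+\chi^2=E\prod_i\det\{I-E_i(u)E_i(u')\}^{-1/2}=E\prod_i\{(1-a_i^2t)^2-b_i^2t^2\}^{-1/2}.$$

For small $\lambda$, this is at most $E\exp\{K\lambda^4(r^{1/2}|t|+rt^2)\}$. Since $\mathrm{pr}(r^{1/2}|t|>x)\leqslant2e^{-x^2/2}$, the bound tends to one as $\lambda\to0$, uniformly in $r$.

Fix $\lambda$ so small that the conditional total variation distance is at most $(1-2\alpha)/2$. The two maximal error probabilities of any test at separation $\lambda^2|\mu_0|$ then sum to at least $1/2+\alpha-o(1)$, which exceeds $2\alpha$. ∎

### S5. Proofs of Theorems 2 and 3

*Proof of Theorem* 2. The bound $\rho_n^*\gtrsim\delta_n$ is Lemma 5 with $J=0$ and $\mu_0=\delta_n$.

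In the normal model, the minimax separation is nondecreasing in $m$ and in $r$, because the statistician can append independent standard normal covariates to either block. We may therefore take $m=\lfloor\tau n\rfloor$. The bound for $n/\log^4n<r<n$ follows from that for $r=\lfloor n/\log^4n\rfloor$, since this change reduces $\delta_n$ by a factor $O(\log n)$. It remains to treat $r\leqslant n/\log^4n$ and $r\geqslant n$.

Put $h_n=1/\log n$. Apply Lemma 2 with $\delta=\delta_n$ to the triple $(\eta_0+h_n,s_--h_n,s_++h_n)$. The ratio (3) is a smooth function of the triple, so it changes by $O(h_n)$. Since $\delta_n\geqslant n^{-1/2}$, we still have $\mu_0\gtrsim\delta_n^\omega$.

In both ranges of $r$ we have $D\lesssim n/\log^3n$, so $(D/n)^{1/2}=o(h_n)$. By (S12), the spectrum of $S$ lies in $[s_--h_n,s_++h_n]$ with probability tending to one, and then $\|\phi(S)\|\leqslant3\delta_n$.

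To bound $U$, let $\eta=\eta_0+h_n$ and $\Xi=(n\eta I+Z^{\mathrm T}Z)^{-1}$. This matrix dominates the conditional covariance of every column of $U$. Put $\varrho=\mathrm{tr}\{(n\eta I+Z_0^{\mathrm T}Z_0)^{-1}\}$. Since $Z_0Z_0^{\mathrm T}-ZZ^{\mathrm T}$ has rank at most $D$, interlacing gives $|\mathrm{tr}\,\Xi-\varrho|\leqslant D/(n\eta)$.

Denote the rows of $Z_0$ by $z_{0i}^{\mathrm T}$. The Sherman–Morrison formula gives

$$m=n\eta\varrho+\sum_i\frac{q_i}{1+q_i},\qquad q_i=z_{0i}^{\mathrm T}\Bigl(n\eta I+\sum_{j\neq i}z_{0j}z_{0j}^{\mathrm T}\Bigr)^{-1}z_{0i}.$$

Given the other rows, $q_i$ has variance $O(1/n)$ and mean within $1/(n\eta)$ of $\varrho$. Therefore

$$\eta\varrho+\frac{\varrho}{1+\varrho}=\tau+O_{\mathrm p}(n^{-1/2}).$$

The left-hand side is increasing in $\varrho$ with bounded slope. By the definition of $\eta_0$, its value at $\varrho=\kappa-1$ is $\tau+(\kappa-1)h_n$. Hence $\mathrm{tr}\,\Xi\leqslant\kappa-1-ch_n$ with probability tending to one, for some $c>0$.

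As $\|\Xi\|\leqslant1/(n\eta)$ and $(D/n)^{1/2}=o(h_n)$, inequality (S13) with $x=\log n$ gives $\|U\|^2\leqslant\kappa-1$ with probability tending to one. Lemma 5 completes the proof. ∎

*Proof of Theorem* 3. Write $\tau_n=m/n$.

Suppose that (5) holds, so that $r<n^2$ eventually. Fix $q$ and use (4) with $f(\zeta)=1+\zeta+\cdots+\zeta^q$. Then $\|\theta_f-\theta\|\leqslant b_q=K(1-1/\kappa)^q$, where $K$ does not depend on $q$. By (S1), with constants now depending on $q$,

$$\|a^{\mathrm T}G\|_N\lesssim n^{-1/2}\|a\|,\qquad\|A\|_N+\|\Gamma_{zo}+G_{zo}\|_N\lesssim(2+\tau_n)^{1/2}.$$

Inserting these bounds in (S8) gives (S9), without any enlargement, for $M=(2+\tau_n)^{(q+1)/2}$. Hence (S10) holds with this $M$. Condition (5) implies that $M\delta_n\to0$, so $\mathrm{var}(T_n)\to0$ uniformly. The test that rejects when $T_n>2b_q^2$ therefore has vanishing error probabilities at separation $3Lb_q$. Since $q$ is arbitrary, $\rho_n^*\to0$.

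Suppose that (5) fails. Along a subsequence, $\delta_n\geqslant(2+\tau_n)^{-J/2}$ for a fixed integer $J\geqslant1$. If $\tau_n$ is bounded along a further subsequence, the bound $\rho_n^*\gtrsim\delta_n$ shows that $\rho_n^*$ does not tend to zero.

Otherwise $\tau_n\to\infty$ along the subsequence. Take

$$\eta_l=\frac{5l\tau_n}{\kappa-1}\quad(l=1,\ldots,J),\qquad\phi(s)=\prod_{l=1}^J\frac{\tau_n-s}{s+\eta_l}.$$

A partial fraction expansion in $s/\tau_n$ puts $\phi$ in the form (6), with $\mu_0>0$ and with $\mu_0,\ldots,\mu_J$ not depending on $n$. The first condition of Lemma 5 follows.

Here $D\leqslant Jn=o(m)$. By (S12), with probability tending to one, the eigenvalues of $S$ are $\tau_n+O(\tau_n^{1/2})$, and so $\|\phi(S)\|\lesssim\tau_n^{-J/2}\lesssim\delta_n$. Finally, (S13) with $\Xi=(\kappa-1)(5m)^{-1}I$ gives $\|U\|^2\leqslant\kappa-1$ with probability tending to one. By Lemma 5, $\rho_n^*$ is bounded away from zero along the subsequence. ∎
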